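# A Short Proof of the Consistency of EnSurv via Self-Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

EnSurv (Pathak et al., 2026) is a generative survival model trained by an energy score in which censored records are completed with bootstrapped Kaplan–Meier (KM) tails. Its main guarantee is that approximate minimizers of the empirical score are consistent, and the difficult step is a uniform $n^{-1/2}$ bound for the estimated tails. We give a shorter proof under the same assumptions. Viewed as a function of the censoring time, a normalized KM tail solves a linear form of Efron's self-consistency equation. A maximum principle for this equation shows that the tail error is at most a constant times the distance between two distributions on the real line. The bound holds for every sample, so the proof needs no hazard error bound, Gronwall iteration, control of a random denominator, or exceptional event. It also gives an explicit constant, linear in the reciprocal of the follow-up probability, where the original argument gives an exponential one.

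## 1. Introduction

Many kidney grafts are still functioning when follow-up ends, so a model of graft survival must learn from right-censored records. The EnSurv method of Pathak et al. (2026) combines the energy score (Gneiting and Raftery, 2007) and the engression generator (Shen and Meinshausen, 2025) with a completion rule. A record censored at time $c$ is replaced by the pooled KM distribution conditioned to exceed $c$, averaged over bootstrap samples. Their theory culminates in a consistency theorem (their Theorem 3), which rests on uniform convergence of the risk (Theorem 2) and of the completion loss (Theorem 1).

The work specific to censoring lies in Theorem 1. Its original proof follows the classical route through the cumulative hazard (Breslow and Crowley, 1974; Gill and Johansen, 1990). One integration by parts bounds the hazard error. A second, followed by iteration of a Volterra inequality, bounds the survival error. A further lemma passes to ratios of survival probabilities. Samples with a small risk set and samples with a large survival error are treated separately. The resulting constant contains $e^{2/h_0}$, where $h_0$ is the probability of follow-up to the horizon. A sharper bound for the KM curve itself was obtained by Bitouzé et al. (1999) from the Duhamel equation and empirical process theory. Using it here would import a deeper theorem and still leave the bootstrap and the ratio to be handled.

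We start instead from the self-consistency equation of Efron (1967). Tsai and Crowley (1985) and Gu and Zhang (1993) used such equations for asymptotic theory, Strawderman and Baer (2024) related them to Volterra equations, and Bačák (2026) proved convergence of Efron's iteration. Our device of applying the sampling error to a function of the *estimate* is in the spirit of the identity of van der Laan (1995), and our maximum principle is the familiar one for absorbing Markov chains. A related pathwise bound, for the effect on a KM curve of adding records, appears in Cui and Papanicolaou (2026, Lemma S.7.2). This article makes two contributions:

1. We bound the error of the normalized tail directly, by a deterministic inequality with a sharp constant. Ties and samples whose KM curve reaches zero are covered by the same argument.
2. We deduce all three theorems of Pathak et al. (2026) at full strength, with an explicit constant in the first and convergence in mean in the second. The only statistical results quoted are the law of large numbers and the Dvoretzky–Kiefer–Wolfowitz inequality for uncensored samples. The original proof also uses both.

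Section 2 gives an example that suggests the inequality. Section 3 defines the estimator, Section 4 states the results, and Section 5 discusses them. Complete proofs are in the Supplementary Material.

## 2. Motivating Example: Changing One Record

Suppose that $k$ of $n$ recipients are followed to the horizon without failure, and that all the others fail by an early time $c$. The KM tail beyond $c$ is then a point mass at the horizon. Now change one of the $k$ records to a failure at a time $v$ between $c$ and the horizon. The empirical law of the records moves by $1/n$, while the tail moves mass $1/k$ to $v$.

The perturbation is thus amplified by $n/k$, the reciprocal of the fraction followed to the horizon. Proposition 1 shows that this is the worst case.

## 3. Methodology

The setting and estimator are those of Pathak et al. (2026).

### 3.1 Problem Formulation

Let $T>0$ be a failure time, $C$ a possibly infinite censoring time, and $X$ a covariate vector. The data are $n$ i.i.d. copies of $(Y,\delta,X)$, with $Y=T\wedge C$ and $\delta=\mathbf 1\{T\le C\}$. Given $0<c_0<\tau<\infty$, set
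$$
L=\log(\tau/c_0),\quad Z_\tau=\log(T\wedge\tau),\quad A=\log(Y\wedge\tau),\quad D=1-(1-\delta)\mathbf 1\{Y<\tau\}.
$$
Note that $A=Z_\tau$ when $D=1$. The standing assumptions are
$$
C\ge c_0\ \text{a.s.},\qquad h_0:=\mathbb P(Y\ge\tau)>0,\qquad \mathbb E|Z_\tau|<\infty. \tag{1}
$$
The variables $T$ and $C$ may be dependent and may have atoms.

### 3.2 Model Formulation

For $t<\tau$, the pooled hazard and survival function are
$$
\Lambda^\#(t)=\int_{(0,t]}\frac{\mathbb P(Y\in ds,\ \delta=1)}{\mathbb P(Y\ge s)},\qquad S^\#(t)=\prod_{(0,t]}(1-d\Lambda^\#).
$$
Since $\Lambda^\#\le 1/h_0$ and its jumps are at most $1-h_0$, we have $S^\#(t)>0$. For $c\in[c_0,\tau)$, let $\kappa_c$ be the law on $(c,\tau]$ with
$$
\kappa_c((t,\tau])=S^\#(t)/S^\#(c),\qquad c\le t<\tau. \tag{2}
$$
The completion loss is $\Psi(c,u)=\int|\log w-u|\,\kappa_c(dw)$.

A generator $U_\nu(x,\epsilon)$, indexed by $\nu\in\Theta$, turns noise $\epsilon\sim P_\epsilon$ into a log-time. EnSurv uses a pre-additive noise network, but its form plays no role below. Let $U=U_\nu(X,\epsilon)$ and $U'=U_\nu(X,\epsilon')$, where the two noises are independent of each other and of the data. The population risk is
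$$
R(\nu)=\mathbb E\left\{D|A-U|+(1-D)\Psi(Y,U)-\tfrac12|U-U'|\right\}.
$$

### 3.3 Estimation

Take $B$ bootstrap samples of size $n$. Suppose sample $b$ has distinct failure times $v_{b\ell}<\tau$, with failure counts $d_{b\ell}$ and risk-set sizes $r_{b\ell}$. Its KM curve is
$$
\widehat S^{(b)}_n(t)=\prod_{v_{b\ell}\le t}(1-d_{b\ell}/r_{b\ell}).
$$
Define $\widehat\kappa^{(b)}_c$ by (2) with $\widehat S_n^{(b)}$ in place of $S^\#$. If $\widehat S_n^{(b)}(c)=0$, take it to be the point mass at $\tau$. Put
$$
\widehat\Psi^{(b)}_n(c,u)=\int|\log w-u|\,\widehat\kappa^{(b)}_c(dw),\qquad \widehat\Psi_n=\frac1B\sum_{b=1}^B\widehat\Psi_n^{(b)}.
$$
Both $\Psi$ and $\widehat\Psi_n$ are set to zero for $c\notin[c_0,\tau)$. With $u_{ij}=U_\nu(X_i,\epsilon_{ij})$ for $j=1,\dots,m$, the empirical risk is
$$
\widehat R_n(\nu)=\frac1n\sum_{i=1}^n\Bigg[\frac1m\sum_{j=1}^m\Big\{D_i|A_i-u_{ij}|+(1-D_i)\widehat\Psi_n(Y_i,u_{ij})\Big\}-\frac{\sum_{j\ne k}|u_{ij}-u_{ik}|}{2m(m-1)}\Bigg]. \tag{3}
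$$

## 4. Theoretical Properties

We first state the deterministic inequality and then its statistical consequences. Condition (1) is in force throughout.

A record $(Y,\delta)$ is determined by the single real number
$$
\xi=(2\delta-1)Y,
$$
which is positive for a failure and negative for a censoring. We identify laws of $(Y,\delta)$ with laws of $\xi$. Write $P$ for the population law, $P_n$ for the empirical law, and $P_n^{(b)}$ for the empirical law of bootstrap sample $b$. We compare them in the distance of Kuiper (1960),
$$
\rho(P,Q)=\sup\{|P(I)-Q(I)|: I\subseteq\mathbb R\text{ an interval}\}.
$$

**Proposition 1 (Stability of normalized tails).** *Whatever records make up sample $b$,*
$$
\sup_{c_0\le c\le t<\tau}\left|\widehat\kappa_c^{(b)}((t,\tau])-\kappa_c((t,\tau])\right|\le\frac{\rho(P,P_n^{(b)})}{h_0}, \tag{4}
$$
*and*
$$
\sup_{c_0\le c<\tau,\ u\in\mathbb R}\left|\widehat\Psi_n^{(b)}(c,u)-\Psi(c,u)\right|\le\frac{L\,\rho(P,P_n^{(b)})}{h_0}. \tag{5}
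$$

Neither constant can be reduced. In Section 2, take $c=c_0$, let $P$ be the law of the original records, and let the modified records be the sample. Then $h_0=k/n$ and $\rho=1/n$, so equality holds in (4). At $u=\log\tau$ the loss changes by $k^{-1}\log(\tau/v)$, which tends to the right side of (5) as $v\downarrow c_0$.

**Theorem 1 (Uniform tail-completion consistency).** *Let $\eta_n=\sup_{c_0\le c<\tau,\,u\in\mathbb R}|\widehat\Psi_n(c,u)-\Psi(c,u)|$. For all integers $n,B\ge1$,*
$$
\mathbb E\eta_n\le\frac{L}{h_0}\sqrt{\frac{8\pi}{n}}.
$$
*In particular, $\eta_n=O_P(n^{-1/2})$ for any deterministic sequence $B=B_n$.*

The remaining results use the four conditions of Pathak et al. (2026):

- **(A1)** The set $\Theta$ is a nonempty compact subset of a Euclidean space.
- **(A2)** The generator is jointly measurable, and $U_\nu(X,\epsilon)$ is almost surely continuous in $\nu$.
- **(A3)** $\mathbb E\sup_{\nu\in\Theta}|U_\nu(X,\epsilon)|<\infty$.
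- **(A4)** The $\epsilon_{ij}$ are i.i.d. with law $P_\epsilon$, independent of the data and the resampling. The integer $m\ge2$ is fixed, and $B=B_n\ge1$ is finite and deterministic.

**Theorem 2 (Uniform convergence of the empirical risk).** *Under (A1)–(A4), $R$ is finite and continuous, and $\Delta_n=\sup_{\nu\in\Theta}|\widehat R_n(\nu)-R(\nu)|$ tends to zero in mean, hence in probability.*

This leads to the main theorem.

**Theorem 3 (Consistency of approximate minimizers).** *Assume (A1)–(A4). Let $\widehat\nu_n\in\Theta$ be measurable with $\widehat R_n(\widehat\nu_n)\le\inf_\Theta\widehat R_n+r_n$, where $0\le r_n\to0$ in probability. Then $\Theta_0=\operatorname{arg\,min}_\Theta R$ is nonempty and compact, and*
$$
0\le R(\widehat\nu_n)-\min_\Theta R\le2\Delta_n+r_n,\qquad \operatorname{dist}(\widehat\nu_n,\Theta_0)\xrightarrow{P}0.
$$
*In particular, $\widehat\nu_n\to\nu_0$ in probability if $\Theta_0=\{\nu_0\}$.*

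## 5. Discussion

The proof of Proposition 1 has a simple interpretation. To complete a record censored at $c$, draw another record with $Y>c$. Stop if it is a failure or reaches the horizon, and otherwise repeat from its censoring time. Each draw stops with probability at least $h_0$, so errors accumulate over at most $1/h_0$ draws on average. This recursion describes the normalized tail itself, which is why no separate bounds on the hazard or the survival curve are needed.

### Limitations and Future Directions

The simplification is in Proposition 1 and Theorem 1. The passage to Theorems 2 and 3 is the classical compactness argument (Wald, 1949; Jennrich, 1969), as in the original paper, and we include it in full. Also as in that paper, consistency refers to the pooled-completion risk, whose minimizers need not give the true conditional survival law. Since Proposition 1 does not depend on how the sample was drawn, it may be useful for the stratified completions that Pathak et al. (2026) propose to reduce this gap.

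---

# Supplementary Material

## A. Mathematical Proofs

We write $Qf=\int f\,dQ$. The random suprema below are measurable, because continuity in $\nu$ and $u$ and right-continuity in the time arguments reduce them to countable suprema.

### A.1 Proof for Proposition 1

Write $Q=P_n^{(b)}$ and $\rho=\rho(P,Q)$, and drop the index $b$. Fix $t\in[c_0,\tau)$, and for $s\ge0$ put
$$
p(s)=\frac{S^\#(t)}{S^\#(s\wedge t)},\qquad q(s)=\prod_{s<v_\ell\le t}\Big(1-\frac{d_\ell}{r_\ell}\Big),\qquad e=q-p.
$$
Both $p$ and $q$ are nondecreasing and right-continuous, take values in $[0,1]$, and equal $1$ on $[t,\infty)$.

Let $c\in[c_0,t]$. Then $p(c)=\kappa_c((t,\tau])$ and $q(c)=\widehat\kappa_c((t,\tau])$. The latter also holds when $\widehat S_n(c)=0$, since then no record exceeds $c$ and the product is empty. So (4) asks us to show that $|e(c)|\le\rho/h_0$.

**Step 1: Self-consistency.** As measures on $(0,t]$,
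$$
Q(Y\ge s)\,dq(s)=q(s)\,Q(Y\in ds,\ \delta=1), \tag{S.1}
$$
because $q$ is a step function with jump $q(v_\ell)d_\ell/r_\ell$ at each $v_\ell\le t$. The same identity holds for $(P,p)$. Indeed, $dS^\#(s)=-S^\#(s-)\,d\Lambda^\#(s)$, so the quotient rule $d(1/S)=-dS/\{S(s-)S(s)\}$ gives $dp=p\,d\Lambda^\#$.

For a bounded Borel function $f$, define
$$
g_c[f]=\mathbf 1\{Y>c\}\{f(Y)-f(c)\}-\delta\,\mathbf 1\{c<Y\le t\}f(Y).
$$
Integrate (S.1) over $(c,t]$. By Fubini's theorem the left side becomes $Q[\mathbf 1\{Y>c\}\{q(Y)-q(c)\}]$, so $Qg_c[q]=0$. Likewise $Pg_c[p]=0$. Since $g_c[f]$ is linear in $f$,
$$
Pg_c[e]=(P-Q)g_c[q]. \tag{S.2}
$$

**Step 2: The right side of (S.2).** In terms of the signed time $\xi$, the function $g=g_c[q]$ is
$$
g(\xi)=\begin{cases}q(|\xi|\vee c)-q(c),&\xi\le c,\\ -q(c),&c<\xi\le t,\\ 1-q(c),&\xi>t.\end{cases}
$$
It takes values in $[-q(c),1-q(c)]$, is nonincreasing on $(-\infty,t]$, and is maximal on $(t,\infty)$. Hence $\{g\le z\}$ is an interval, possibly empty, for every $z$. Since
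$$
g=1-q(c)-\int_{-q(c)}^{1-q(c)}\mathbf 1\{g\le z\}\,dz
$$
and the range of integration has length one, $|(P-Q)g|\le\rho$.

**Step 3: Maximum principle.** Let $M=\sup_{[c_0,t]}|e|\le1$. Because $e$ vanishes on $[t,\infty)$,
$$
Pg_c[e]=P\big[(1-\delta)\mathbf 1\{c<Y\le t\}\,e(Y)\big]-e(c)\,P(Y>c).
$$
Steps 1 and 2 therefore give
$$
|e(c)|\,P(Y>c)\le M\,P(c<Y\le t)+\rho.
$$
Subtract $|e(c)|\,P(c<Y\le t)$ from both sides and use $P(Y>t)\ge h_0$:
$$
h_0|e(c)|\le\{M-|e(c)|\}\,P(c<Y\le t)+\rho\le M-|e(c)|+\rho.
$$
Taking a sequence of points $c$ with $|e(c)|\to M$ yields $h_0M\le\rho$. This proves (4).

To obtain (5), use the fundamental theorem of calculus, as Pathak et al. (2026) also do. For $w\in(c,\tau]$,
$$
|\log w-u|=|\log c-u|+\int_c^\tau\operatorname{sgn}(\log t-u)\,\mathbf 1\{w>t\}\,\frac{dt}{t}.
$$
Integrate in $w$ against $\widehat\kappa_c-\kappa_c$. The first term cancels, and by (4) the second is at most $(\rho/h_0)\log(\tau/c)\le L\rho/h_0$ in absolute value. ∎

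### A.2 Proof for Theorem 1

Let $F_n$ be the empirical distribution function of $n$ i.i.d. draws from any distribution function $F$ on $\mathbb R$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that
$$
\mathbb P(\|F_n-F\|_\infty>x)\le2e^{-2nx^2},\qquad x>0.
$$
Integrating over $x$ gives $\mathbb E\|F_n-F\|_\infty\le\sqrt{\pi/(2n)}$. The probability of an interval is a difference of two values or limits of the distribution function, so $\mathbb E\rho(P,P_n)\le\sqrt{2\pi/n}$. Given the data, a bootstrap sample is i.i.d. from $P_n$, so the same bound holds for $\mathbb E\rho(P_n,P_n^{(b)})$. By (5) and the triangle inequality,
$$
\mathbb E\eta_n\le\frac{L}{h_0B}\sum_{b=1}^B\mathbb E\left\{\rho(P,P_n)+\rho(P_n,P_n^{(b)})\right\}\le\frac L{h_0}\sqrt{\frac{8\pi}n}.
$$
The rate in probability follows from Markov's inequality. ∎

### A.3 Proof for Theorem 2

Let $\phi_i(u_{i1},\dots,u_{im})$ be the $i$th bracket in (3) with $\widehat\Psi_n$ replaced by $\Psi$, and let $\widetilde R_n(\nu)$ be the average of these brackets. Then $|\widehat R_n-\widetilde R_n|\le\eta_n$ on $\Theta$. Since $\Psi(c,\cdot)$ is 1-Lipschitz and $\kappa_c$ is carried by $[c_0,\tau]$,
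$$
|\phi_i(u)-\phi_i(u')|\le\frac2m\sum_{j=1}^m|u_j-u_j'|,\qquad |\phi_i(0)|\le|Z_{\tau,i}|+|\log c_0|+|\log\tau|. \tag{S.3}
$$
By (1), (A3) and (A4), $\widetilde R_n(\nu)$ is thus an average of i.i.d. integrable variables with mean $R(\nu)$. So $R$ is finite, and the $L^1$ law of large numbers gives $\mathbb E|\widetilde R_n(\nu)-R(\nu)|\to0$ for each $\nu$.

For $r>0$ let
$$
\omega(r)=\mathbb E\sup_{\mu,\nu\in\Theta:\ \|\mu-\nu\|<r}|U_\mu(X,\epsilon)-U_\nu(X,\epsilon)|.
$$
By (A1) and (A2), the generator is almost surely uniformly continuous in $\nu$. Hence $\omega(r)\to0$ as $r\downarrow0$, by (A3) and dominated convergence. From (S.3),
$$
\sup_{\|\mu-\nu\|<r}|R(\mu)-R(\nu)|\le\mathbb E\sup_{\|\mu-\nu\|<r}|\widetilde R_n(\mu)-\widetilde R_n(\nu)|\le2\omega(r),
$$
so $R$ is continuous. Cover $\Theta$ by open balls of radius $r$ centred at $\nu_1,\dots,\nu_K\in\Theta$. Comparing each $\nu$ with the centre of a ball containing it gives
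$$
\mathbb E\Delta_n\le\mathbb E\eta_n+4\omega(r)+\sum_{k=1}^K\mathbb E|\widetilde R_n(\nu_k)-R(\nu_k)|.
$$
Let $n\to\infty$, using Theorem 1, and then let $r\downarrow0$. ∎

### A.4 Proof for Theorem 3

As $R$ is continuous on the compact set $\Theta$, the set $\Theta_0$ is nonempty and compact. For $\nu_0\in\Theta_0$,
$$
R(\nu_0)\le R(\widehat\nu_n)\le\widehat R_n(\widehat\nu_n)+\Delta_n\le\widehat R_n(\nu_0)+r_n+\Delta_n\le R(\nu_0)+r_n+2\Delta_n,
$$
which is the risk bound.

Fix $\varepsilon>0$. On the compact set $\{\nu\in\Theta:\operatorname{dist}(\nu,\Theta_0)\ge\varepsilon\}$, the continuous function $R-R(\nu_0)$ is positive. It is therefore at least some $\gamma>0$ there, and any $\gamma>0$ will do if the set is empty. By Theorem 2,
$$
\mathbb P\{\operatorname{dist}(\widehat\nu_n,\Theta_0)\ge\varepsilon\}\le\mathbb P(2\Delta_n+r_n\ge\gamma)\longrightarrow0.
$$
When $\Theta_0=\{\nu_0\}$, this says that $\widehat\nu_n\to\nu_0$ in probability. ∎
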